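# Multi-Positive and Unlabeled Learning: The Generalization Bound by One Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-positive and unlabeled (MPU) learning trains a $k$-class classifier although one class has no labeled examples. Xu, Xu, Xu and Tao bounded the generalization error of their MPU method by $k^2$ times a sum of inverse square roots of the sample sizes. However, their argument rests on multi-class Rademacher theory and on a decomposition of the unlabeled risk. Here we prove the bound directly, by one induction on the sample size. Specifically, each step exchanges one example with an independent copy and replaces its loss by a linear function. The proof is self-contained and invokes no Rademacher complexity bound, contraction theorem, McDiarmid inequality or union bound. It gives all three theorems of the original analysis, with no loss in the constants and with $\sqrt{k}$ in place of $k^2$.

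## 1 Introduction

A supervised learner sees labeled examples of every class. In positive and unlabeled (PU) learning, the negative class appears only inside an unlabeled mixture. MPU learning allows several positive classes, as when a few known diseases must be distinguished from each other and from all remaining conditions.

Several guarantees are available for these problems. [du Plessis *et al.*, 2014] and [Niu *et al.*, 2016] analyzed the binary case. [Xu *et al.*, 2017] introduced MPU learning. For $n_i$ examples of the $i$-th positive class and $n_u$ unlabeled examples, their main theorem gives a generalization error bound of order

$$\mathcal O(k^2S_0),\qquad S_0=\sum_{i=1}^{k-1}\frac1{\sqrt{n_i}}+\frac1{\sqrt{n_u}}. \tag{1}$$

[Shu *et al.*, 2020] and [Zhang *et al.*, 2025] later proved guarantees for other MPU risk estimators.

The shortest earlier route to Eq.(1) that we know applies the Rademacher method [Bartlett and Mendelson, 2002; Mohri *et al.*, 2012] to each sample separately, as [Zhang *et al.*, 2025] do for their estimator. Although this route is quick to cite, its full proof has five stages: the bounded-difference inequality [McDiarmid, 1989], symmetrization, a contraction inequality [Meir and Zhang, 2003; Maurer, 2016], the complexity of a linear class, and a union bound.

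Here we replace the first four stages by one induction, and the fifth by convexity. We add an arbitrary linear term $\langle\mathbf w,\mathbf a\rangle$ to the generalization gap and prove the bound for every $\mathbf a$. Removing an example then only shifts $\mathbf a$, so the induction closes.

The ideas within the induction step have earlier sources. Exchanging one example with a fresh copy is standard in stability analysis [Bousquet and Elisseeff, 2002]. Pairing two maximizers comes from the proof of contraction in [Meir and Zhang, 2003]. Applying Hoeffding's lemma one variable at a time underlies [McDiarmid, 1989]. The square-root potential is familiar from online linear optimization [Abernethy *et al.*, 2008; Rakhlin *et al.*, 2012]. Our contribution is to merge these into a single short argument. The better dependence on $k$ is a by-product, which a careful use of contraction would also give.

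## 2 Problem Formulation

Let $z=(\mathbf x,y)$ have distribution $p$ on $\mathcal X\times\{1,\dots,k\}$, where $k\ge2$ and class $k$ is negative. Put $\pi_i=p(y=i)$. For each $i<k$ there are $n_i$ i.i.d. examples from $p(\cdot\mid y=i)$. There are also $n_u$ i.i.d. examples from $p$ whose labels are hidden. We write $E_i,E_u$ for the corresponding expectations and $\hat E_i,\hat E_u$ for the sample means. Different samples need not be independent of each other.

### 2.1 Discriminant Functions

Let $\phi:\mathcal X\to\mathcal H$ be the feature map of a kernel, with $\|\phi(\mathbf x)\|\le\alpha$. As usual, $\phi$ is measurable and the Hilbert space $\mathcal H$ is separable. A hypothesis is a vector $\mathbf w=(\mathbf w_1,\dots,\mathbf w_k)$ in a set $H\subseteq\mathcal H^k$. Its scores are

$$h_j(\mathbf x)=\langle\mathbf w_j,\phi(\mathbf x)\rangle,\qquad \|\mathbf w_j\|\le\beta .$$

With $\|\mathbf w\|^2=\sum_j\|\mathbf w_j\|^2$, define

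$$B=\sup_{\mathbf w\in H}\|\mathbf w\|\le\sqrt k\,\beta .$$

This includes the model of [Xu *et al.*, 2017], where $\mathbf w_j=\mathbf W^\top\mathbf c_j$ for unit codewords $\mathbf c_j$. It does so whether $\beta$ bounds the individual $\|\mathbf w_j\|$, the operator norm of $\mathbf W$, or its Frobenius norm.

### 2.2 Loss Functions

Fix $\rho>0$. The losses of [Xu *et al.*, 2017, Section 3] are

$$l_m(\mathbf w,z)=\frac1{2D}\Big[1-\frac{h_y(\mathbf x)-h_m(\mathbf x)}{\rho}\Big]_+,\qquad L=\frac1{k-1}\sum_{m<k}l_m,\qquad L'=\frac{k}{2k-y}\,L. \tag{2}$$

As in that analysis, $y$ is the true label, and $D$ is a constant for which every $l_m$ takes values in $[0,1]$. Suppressing the argument $\mathbf w$, the MPU risk (their Eq.(17)) and its sample version are

$$J=\sum_{i<k}\pi_i\big(E_il_k-\tfrac12\big)+E_uL,\qquad \hat J=\sum_{i<k}\pi_i\big(\hat E_il_k-\tfrac12\big)+\hat E_uL. \tag{3}$$

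We use only one property of these losses. Call a measurable loss $g(\mathbf w,z)\in[0,1]$ **$r$-regular** if there are measurable vectors $\mathbf b_1(z),\dots,\mathbf b_q(z)\in\mathcal H^k$, each of norm at most $r$, such that for all $\mathbf w,\mathbf w'\in H$ and all $z$,

$$|g(\mathbf w,z)-g(\mathbf w',z)|\le\frac1q\sum_{m=1}^q\big|\langle\mathbf w-\mathbf w',\mathbf b_m(z)\rangle\big|. \tag{4}$$

Let $\mathbf e_j\otimes\phi(\mathbf x)$ have $\phi(\mathbf x)$ in block $j$ and zeros elsewhere. Since $[\,\cdot\,]_+$ is 1-Lipschitz, $l_m$ satisfies Eq.(4) with the single vector $(\mathbf e_y-\mathbf e_m)\otimes\phi(\mathbf x)/(2\rho D)$. Averaging over $m<k$, and using $k/(2k-y)\le1$, we see that

$$l_k,\ L\text{ and }L'\text{ are }r\text{-regular with }r=\frac{\alpha}{\sqrt2\,\rho D}. \tag{5}$$

## 3 Theoretical Analysis

This section states the bounds, and Appendices A–C prove them. Theorems 1–3 are numbered to match those of [Xu *et al.*, 2017]. Throughout, $0<\delta<1$. Every bound comes from the following lemma.

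**Lemma 1.** *Take finitely many i.i.d. samples, which may depend on each other or coincide. Let the $i$-th have size $n_i$, expectation $E_i$ and sample mean $\hat E_i$. Assign to it an $r$-regular loss $g_i$ and a weight $\lambda_i\ge0$. With probability at least $1-\delta$, every $\mathbf w\in H$ satisfies*

$$\sum_i\lambda_i\,(E_i-\hat E_i)\,g_i\le\Big(2Br+\sqrt{\tfrac12\log\tfrac1\delta}\Big)\sum_i\frac{\lambda_i}{\sqrt{n_i}}. \tag{6}$$

To apply it to the MPU losses, set

$$C_\delta=\frac{\sqrt2\,\alpha B}{\rho D}+\sqrt{\tfrac12\log\tfrac1\delta},\qquad S=\sum_{i<k}\frac{\pi_i}{\sqrt{n_i}}+\frac1{\sqrt{n_u}}\le S_0 .$$

We first treat one positive class.

**Theorem 1.** *Fix $i<k$. With probability at least $1-\delta$, every $\mathbf w\in H$ satisfies*

$$E_il_k-\hat E_il_k\le C_\delta/\sqrt{n_i}. \tag{7}$$

For the unlabeled term, [Xu *et al.*, 2017] compare $E_uL$ with the reweighted quantity

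$$\hat U=\hat E_uL'+\sum_{c<k}\pi_c\,\frac{2k-c}{k}\,\hat E_cL' .$$

Our argument does not need this reweighting, but it covers that form too.

**Theorem 2.** *With probability at least $1-\delta$, every $\mathbf w\in H$ satisfies*

$$E_uL-\hat U\le C_\delta S. \tag{8}$$

Let $\hat J'$ be $\hat J$ with $\hat U$ in place of $\hat E_uL$. This is the empirical expression obtained by adding the original Theorems 1 and 2. The main theorem holds for both expressions.

**Theorem 3.** *Each of the following holds with probability at least $1-\delta$, simultaneously for all $\mathbf w\in H$:*

$$J-\hat J\le C_\delta S,\qquad\qquad J-\hat J'\le2C_\delta S. \tag{9}$$

*In particular, for fixed $\alpha,\beta,\rho,D,\delta$, the generalization error bound is $\mathcal O(\sqrt k\,S)$, and hence $\mathcal O(k^2S_0)$.*

## 4 Comparison with the Original Bounds

### 4.1 Constants and Rates

Put $K=2k^2\alpha\beta/(\rho D)$. The remainder in the original Theorem 1 is $KS_0+\sqrt{\log(1/\delta)/(2n_i)}$. The remainder in the original Theorem 2 is at least $KS_0+S\sqrt{\log(1/\delta)/2}$. Since $\sqrt2B\le\sqrt{2k}\,\beta\le2k^2\beta$, Eqs.(7) and (8) imply both results at the same confidence level.

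If all sample sizes are of order $n$, Eq.(9) is $\mathcal O(\sqrt{k/n})$. The original bound is then $\mathcal O(k^3/\sqrt n)$, which is $k\sqrt k$ times the supervised bound $k^2/\sqrt{kn}$ used there as a benchmark. That comparison therefore follows as well.

### 4.2 Imputed Labels

The original analysis evaluates $L$ at the true label, whereas the original algorithm picks the label that minimizes the loss. Lemma 1 also handles the resulting loss $\tilde L(\mathbf w,\mathbf x)=\min_yL(\mathbf w,(\mathbf x,y))$.

Replacing $\mathbf w$ by $\mathbf w'$ changes each $l_m$ by at most $\frac1{2\rho D}\sum_{j=1}^k|\langle\mathbf w_j-\mathbf w'_j,\phi(\mathbf x)\rangle|$. Averages and minima preserve this bound. Thus $l_k$ and $\tilde L$ satisfy Eq.(4) with $q=k$ and $\mathbf b_j=k\,\mathbf e_j\otimes\phi(\mathbf x)/(2\rho D)$. When $\tilde L$ replaces $L$ in Eq.(3), the first bound in Eq.(9) therefore holds with $k$ in place of $\sqrt2$ in $C_\delta$. Its order $\mathcal O(k^{3/2}S)$ is still within Eq.(1).

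## 5 Conclusion

The MPU generalization bound follows from one induction once a free linear term is added to the generalization gap. The same induction treats labeled and unlabeled data, and it controls the mean and the tail of the gap together. The resulting bounds imply the three original theorems and also cover imputed labels.

## A Proof of Lemma 1

We use Hoeffding's lemma [Hoeffding, 1963]: if $X$ takes values in an interval of length one, then $Ee^{sX}\le e^{sEX+s^2/8}$. It holds because the second derivative of $s\mapsto\log Ee^{sX}$ is the variance of a distribution on that interval, and so is at most $1/4$.

We may assume that $H$ is finite. Indeed, apply the finite case, with the same $B$, to increasing finite subsets whose union is dense in $H$. The corresponding events decrease, and the left side of Eq.(6) is continuous in $\mathbf w$ by Eq.(4).

Consider one sample $Z_1,\dots,Z_n$ and its loss $g$. Let $Z,Z'$ be fresh independent copies of $Z_1$, and put $\bar g(\mathbf w)=Eg(\mathbf w,Z)$. Let $\mathbf v=\pm2\mathbf b_m(Z)$, where the sign and the index $m$ are uniform and independent of everything else. Then $\mathbf v$ is symmetric and $\|\mathbf v\|\le2r$.

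**The exchange.** For every function $A:H\to\mathbb R$, we claim that

$$E\max_{\mathbf w}\big[A(\mathbf w)+\bar g(\mathbf w)-g(\mathbf w,Z)\big]\le E\max_{\mathbf w}\big[A(\mathbf w)+\langle\mathbf w,\mathbf v\rangle\big]. \tag{10}$$

Let $\theta$ be the first maximizer on the left, in a fixed ordering of $H$. Define $\theta'$ in the same way from $Z'$. The left side equals

$$\begin{aligned}
&E\big[A(\theta)+g(\theta,Z')-g(\theta,Z)\big]\\
&\quad=E\big[\tfrac12A(\theta)+\tfrac12A(\theta')+g(\theta',Z)-g(\theta,Z)\big]\\
&\quad\le\tfrac12E\big[A(\theta)+A(\theta')+|\langle\theta-\theta',\mathbf v\rangle|\big]\\
&\quad\le\tfrac12E\max_{\mathbf w}\big[A(\mathbf w)+\langle\mathbf w,\mathbf v\rangle\big]+\tfrac12E\max_{\mathbf w}\big[A(\mathbf w)-\langle\mathbf w,\mathbf v\rangle\big].
\end{aligned}$$

The equality exchanges $Z$ and $Z'$, and the first inequality is Eq.(4). For the second, use in the first maximum whichever of $\theta,\theta'$ has the larger inner product with $\mathbf v$, and use the other in the second maximum. Symmetry of $\mathbf v$ now gives Eq.(10).

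**The induction.** For $\mathbf a\in\mathcal H^k$ and $0\le t\le n$, define

$$X_t(\mathbf a)=\max_{\mathbf w}\Big[\langle\mathbf w,\mathbf a\rangle+\sum_{j=1}^t\big(\bar g(\mathbf w)-g(\mathbf w,Z_j)\big)\Big]-B\sqrt{\|\mathbf a\|^2+4r^2t}.$$

We show that

$$Ee^{sX_t(\mathbf a)}\le e^{ts^2/8}\qquad\text{for all }\mathbf a\text{ and all }s\ge0. \tag{11}$$

For $t=0$, Cauchy–Schwarz gives $X_0(\mathbf a)\le0$. For $t\ge1$, fix $Z_1,\dots,Z_{t-1}$. Apply Eq.(10) to the maximum. For the square root, use concavity and $E\|\mathbf a+\mathbf v\|^2\le\|\mathbf a\|^2+4r^2$. Together these give

$$E_{Z_t}X_t(\mathbf a)\le E_{\mathbf v}X_{t-1}(\mathbf a+\mathbf v).$$

Since $0\le g\le1$, the value $X_t(\mathbf a)$ stays in an interval of length one as $Z_t$ varies. Hoeffding's lemma and Jensen's inequality yield

$$E_{Z_t}e^{sX_t(\mathbf a)}\le e^{s^2/8}\,E_{\mathbf v}e^{sX_{t-1}(\mathbf a+\mathbf v)}.$$

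Average over $Z_1,\dots,Z_{t-1}$, which are independent of $\mathbf v$. The induction hypothesis at $\mathbf a+\mathbf v$ proves Eq.(11).

**Adding the samples.** Taking $\mathbf a=0$ and $t=n_i$ in Eq.(11), with $s/\sqrt{n_i}$ in place of $s$, shows that

$$Y_i=\sqrt{n_i}\,\max_{\mathbf w}\,(E_i-\hat E_i)g_i-2Br$$

satisfies $Ee^{sY_i}\le e^{s^2/8}$. Let $\sigma=\sum_i\lambda_i/\sqrt{n_i}$, which we may assume is positive. By convexity of the exponential, the weighted average $Y=\sigma^{-1}\sum_i\lambda_iY_i/\sqrt{n_i}$ satisfies the same inequality. Markov's inequality with $s=4\varepsilon$ gives $P(Y>\varepsilon)\le e^{-2\varepsilon^2}$. The left side of Eq.(6) is at most $\sigma(2Br+Y)$, so choosing $\varepsilon=\sqrt{\frac12\log\frac1\delta}$ completes the proof. ∎

## B Proof of Theorems 1 and 2

By Eq.(5), Lemma 1 applies to $l_k$, $L$ and $L'$, and the first factor on the right of Eq.(6) equals $C_\delta$. Theorem 1 is the case of a single sample with loss $l_k$.

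For Theorem 2, note that $L\le L'+\mathbf 1\{y<k\}L$, because $L'\ge0$ and $L'=L$ when $y=k$. Hence

$$E_uL\le E_uL'+\sum_{c<k}\pi_cE_cL. \tag{12}$$

On class $c$ we have $L=\frac{2k-c}{k}L'$, so the sample version of the right side is $\hat U$. Apply Lemma 1 with loss $L'$ and weight $1$ on the unlabeled sample, and with loss $L$ and weight $\pi_c$ on sample $c$. ∎

Lemma 1 of [Xu *et al.*, 2017] states Eq.(12) as an equality. The two sides actually differ by $\sum_{c<k}\pi_cE_cL'$, but only the inequality is needed.

## C Proof of Theorem 3

Apply Lemma 1 with loss $l_k$ and weight $\pi_i$ on sample $i$, and with loss $L$ and weight $1$ on the unlabeled sample. This gives $J-\hat J\le C_\delta S$.

For the second bound, Eq.(12) gives

$$J-\hat J'\le\sum_{i<k}\pi_i(E_i-\hat E_i)l_k+\sum_{i<k}\pi_i(E_i-\hat E_i)L+(E_u-\hat E_u)L'.$$

Lemma 1, with each labeled sample listed twice, bounds the right side by $2C_\delta S$. The stated orders follow from $B\le\sqrt k\,\beta$ and $S\le S_0$. ∎
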